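# Uniqueness in Place of Monotonicity: Data-Driven Nash Equilibrium Seeking over Connected Sets of Private Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Nash equilibrium (NE) seeking when each agent designs its controller from its own cost and noisy data, and the only messages are consensus estimates of the decisions. The private costs range independently over known sets, the constraint matrices have full row rank, and each agent's data are assumed to pass a local semidefinite test. For quadratic games with equality and inequality constraints and compact connected cost sets, we prove that globally exponentially stable NE seeking is possible if and only if the NE is unique for all linear cost terms and constraint offsets. No monotonicity or small-gain condition is needed. For games with continuously differentiable Lipschitz pseudo-gradients, uniqueness with uniformly Lipschitz dependence on these offsets suffices on every bounded range of offsets. It is necessary and sufficient on the whole range when the class contains one quadratic or strongly monotone game. The results cover linear agents with exosystem disturbances and incrementally constrained nonlinear agents with constant disturbances. For smooth controllers, neither independence nor connectedness can be dropped. We also give two-agent classes with condition number $O(\kappa)$ on which every smooth design that is continuous in the private costs needs at least $\kappa$ states and, with normalized gains, an overshoot-to-rate ratio $e^{\Omega(\sqrt\kappa)}$.

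## 1 Introduction

In Nash equilibrium (NE) seeking under partial-decision information, an agent knows its own cost and learns the other decisions from estimates passed along a graph (Ye and Hu, 2017; Gadjov and Pavel, 2019). The problem is decentralized in two ways: in the signals that a controller reads, and in the knowledge from which it is built.

Convergence results for this problem restrict how the costs interact. Strong monotonicity of the pseudo-gradient is the usual assumption, including in recent work on physical agents (Wen et al., 2026). Gadjov and Pavel (2021) allow hypomonotone, inverse Lipschitz pseudo-gradients, provided that the product of the two constants is small enough. Designs based on output regulation restrict the coupling structure or its strength (Guo and De Persis, 2021).

Wang et al. (2026) formulate the problem for unknown agents under a much weaker hypothesis on the game: its KKT system has a unique solution. Their controllers are synthesized separately by the agents, and their theorem adds a small-gain condition to make the separate designs compatible. This leaves a basic question. *Is uniqueness itself enough for local design?*

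The theory of learning in games suggests a negative answer. Uncoupled dynamics without auxiliary states can fail near a game with a unique NE (Hart and Mas-Colell, 2003). Auxiliary states can overcome that example (Shamma and Arslan, 2005) and can locally stabilize any regular completely mixed NE, but no single payoff-based rule does so for all games (Toonsi and Shamma, 2023, 2025). Further limits are given by Abdelraouf et al. (2026).

We show that the answer is nevertheless positive when the private costs vary independently over connected sets. Each agent deforms its cost to a nominal one without consulting the others. By independence, every intermediate game belongs to the class and so has a unique NE. A bank of filters, with one time scale for each step of the deformation, turns this path of games into a time-invariant feedback law.

The contributions are as follows. All positive results assume that each agent's local semidefinite program (SDP) is feasible.

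- For compact connected classes of constrained quadratic games with independent private costs, local design is possible exactly when the NE is always unique (Corollary 4.1).
- For nonquadratic games, uniqueness with Lipschitz dependence on the offsets suffices on bounded ranges of offsets. If one game in the class is quadratic or strongly monotone, this condition is necessary and sufficient on the whole range (Theorems 4.1 and 5.1). Local design then succeeds whenever centralized design does.
- For smooth controllers and unconstrained quadratic games with scalar decisions, we characterize the solvable compact product classes without connectedness (Theorem 6.1). For vector decisions and designs continuous in the cost, we prove that growing memory and an exponentially large overshoot-to-rate ratio can be unavoidable (Theorem 6.2).

These results relate to earlier work in three ways.

- **Compared with Wang et al. (2026),** we keep their communication protocol and the form of their data-based inequalities. We remove the small-gain condition, which cannot hold with three or more agents (Remark 4.2), and we admit inequality constraints and nonquadratic costs.
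- **Compared with Gadjov and Pavel (2021) and Toonsi and Shamma (2025),** we need no bound on hypomonotonicity. Stability is global and uniform over a prescribed class, which need not be a small neighborhood of one game.
- **Compared with distributed equation solvers** (Mou et al., 2015), which need only nonsingularity, agents here cannot correct their estimates of other decisions with their own equations. The estimates just follow the physical outputs, so private information travels only through the decisions.

Several tools have earlier sources. Separated time scales go back to Fisher and Fuller (1958), and homotopies are standard in stability analysis (Megretski and Rantzer, 1997). Lemma 2.2 is a form of the coherent orientation criterion of Robinson (1992). Determinant sign conditions for integral control appear in Morari (1985) and Locatelli and Schiavoni (2012). Topological lower bounds for paths of invertible matrix functions appear in Phillips (1994).

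### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\operatorname{Lip}$ for the Lipschitz constant and $\operatorname{col}$ for stacking. For $P\succ0$, let $|x|_P=(x^\top P^{-1}x)^{1/2}$. Derivatives of Lipschitz functions are taken almost everywhere (a.e.). The letter $c$ denotes positive constants that may change from line to line. We use Hadamard's theorem: a $C^1$ map of $\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism (Ortega and Rheinboldt, 1970, Theorem 5.3.10).

## 2 Problem Formulation

Agent $i\in\{1,\dots,N\}$, with $N\ge2$, measures the state and output of

$$\dot x_i=A_ix_i+B_iu_i+D_iw_i,\qquad y_i=C_ix_i\in\mathbb R^{p_i},\qquad \dot w_i=E_iw_i. \tag{1}$$

The matrices $A_i,B_i,C_i,D_i$ and the disturbance $w_i$ are unknown. Put $y=\operatorname{col}(y_i)\in\mathbb R^p$.

**Assumption 2.1.** Each $E_i$ is known and has no eigenvalue with negative real part. The communication graph, with adjacency matrix $[a_{ij}]$, is undirected and connected.

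The objective of agent $i$ is

$$\min_{y_i}\ J_i(y)-b_i^\top y_i\qquad\text{subject to}\qquad R_iy_i-h_i\in\mathbb B_i. \tag{2}$$

The cost $J_i$ is convex in $y_i$. Its partial gradient $F_i=\nabla_{y_i}J_i$ is $C^1$ and globally Lipschitz, with $F_i(0)=0$, since constants can be absorbed in $b_i$. The fixed box $\mathbb B_i$ is a product of closed intervals containing $0$. Each interval is either $\{0\}$, giving an *equality row*, or has nonempty interior and is not $\mathbb R$, giving an *inequality row*. Constraints may be absent. The game is *quadratic* if $F=\operatorname{col}(F_i)$ is linear.

Call $\theta_i=(F_i,R_i)$ the *type* of agent $i$, with norm $\operatorname{Lip}F_i+\|R_i\|$. Call $d_i=\operatorname{col}(b_i,h_i)$ its *offset*. Both are known to agent $i$ alone.

**Assumption 2.2.** The profile $\theta$ can be any element of a publicly known product $\Theta=\prod_i\Theta_i$. Each $\Theta_i$ is compact and connected, or bounded and convex. The matrices $R_i$ satisfy $R_iR_i^\top\succeq cI$ uniformly on $\Theta_i$.

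**Definition 2.1.** The class $\Theta$ is *well posed* if (2) has exactly one NE for every $\theta\in\Theta$ and every $d$, and this NE is Lipschitz in $d$ uniformly in $\theta$. It is *anchored* if $F$ is linear or strongly monotone for at least one $\theta\in\Theta$.

A *local design* gives agent $i$ a finite-dimensional, time-invariant controller. The controller is built from $\theta_i$, the agent's own data, $\Theta$, and common constants that do not depend on $\theta$ or $d$. It reads $x_i$, $y_i$, $d_i$ and the estimates produced by protocol (7) below. There are no other messages. Let $X$ collect all plant, estimator and controller states.

**Problem 1.** Given $\rho\in(0,\infty]$, find a local design with the following properties.

(P1) The closed-loop vector field and the output are globally Lipschitz in $(X,d)$, uniformly in $\theta$.

(P2) There are $M,\lambda>0$ for which the following holds for all $\theta\in\Theta$, all $|d|\le\rho$ and every disturbance. Some solution $\bar X(t)$ has a constant output that is an NE, this solution is constant when $w=0$, and every solution satisfies

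$$|X(t)-\bar X(t)|\le Me^{-\lambda t}|X(0)-\bar X(0)|.$$

The constraints in (2) are thus imposed on the steady state.

To write the KKT conditions as an equation, let $\pi_i$ be the projection onto $\mathbb B_i$. If $\varsigma_i$ is the multiplier of agent $i$, set $v_i=R_iy_i-h_i+\varsigma_i$. Then $y$ is an NE if and only if, for some $v$ and all $i$,

$$g_i(y,v_i):=\begin{bmatrix}F_i(y)+R_i^\top(v_i-\pi_i(v_i))\\ R_iy_i-\pi_i(v_i)\end{bmatrix}=d_i. \tag{3}$$

With $\zeta_i=\operatorname{col}(y_i,v_i)$, this reads $G_\theta(\zeta)=d$ in a space $\mathbb R^\nu$, and $G_\theta(0)=0$.

Let $\Lambda_i^0$ be the diagonal matrix with ones on the inequality rows and zeros elsewhere. For $s\in[0,1]$, define $g_i[\theta_i,s]$ by replacing $\pi_i$ in (3) with $s\pi_i+(1-s)\Lambda_i^0$. Then

$$\operatorname{Lip}\big(g_i[\theta_i,s]-g_i[\theta_i',s']\big)\le c\,(\|\theta_i-\theta_i'\|+|s-s'|). \tag{4}$$

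For any independent choices of $(\theta_i,s_i)$, the Jacobian of $\operatorname{col}(g_i[\theta_i,s_i])$ is, a.e. and up to the ordering of coordinates,

$$\mathcal K(\theta,y,\Lambda)=\begin{bmatrix}DF(y)&R^\top(I-\Lambda)\\ R&-\Lambda\end{bmatrix},\qquad \Lambda\in\mathcal L. \tag{5}$$

Here $R=\operatorname{blkdiag}(R_i)$, and $\mathcal L$ is the set of diagonal matrices between $0$ and $\operatorname{blkdiag}(\Lambda_i^0)$.

**Lemma 2.1.** Let $G$ be a bi-Lipschitz homeomorphism of $\mathbb R^\nu$. Let $G'$ be Lipschitz with $\|(DG'-DG)(DG)^{-1}\|\le\frac12$ a.e. Then $(G'-G)\circ G^{-1}$ is $\frac12$-Lipschitz, and $G'$ is a bi-Lipschitz homeomorphism.

*Proof.* Bi-Lipschitz maps preserve null sets, so the chain rule holds a.e. This gives the first claim. The second follows from $G'=(\mathrm{id}+(G'-G)\circ G^{-1})\circ G$ and the contraction principle. ∎

**Lemma 2.2.** Under Assumption 2.2, the following are equivalent.

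(a) The class is well posed.

(b) For each $\theta$, an NE can be selected for every $d$ so that the selection is Lipschitz in $d$, uniformly in $\theta$.

(c) There is $\mu>0$ with $\|\mathcal K(\theta,y,\Lambda)^{-1}\|\le1/\mu$ for all $\theta\in\Theta$, $y\in\mathbb R^p$ and $\Lambda\in\mathcal L$.

Under (c), $G_\theta$ is a homeomorphism with $1/\mu$-Lipschitz inverse.

*Proof.* Clearly (a) implies (b).

Assume (b). The multiplier $(RR^\top)^{-1}R(b-F(y))$ is also Lipschitz in $d$. Hence $G_\theta$ has a right inverse with a uniform Lipschitz constant $1/\mu_0$. As $G_\theta$ is Lipschitz, this right inverse is bi-Lipschitz. Its range is therefore closed, and it is open by invariance of domain. So $G_\theta$ is a homeomorphism.

For every $y$ and every vertex $\Lambda$ of $\mathcal L$, there is $v$ such that $G_\theta$ is $C^1$ near $(y,v)$ with Jacobian (5). These Jacobians have determinants of modulus at least $\mu_0^\nu$. Their signs agree, because a homeomorphism has constant local degree. The determinant is affine in each diagonal entry of $\Lambda$, so $|\det\mathcal K|\ge\mu_0^\nu$ on all of $\mathcal L$. Since $\mathcal K$ is bounded, Cramer's rule gives (c).

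Assume (c). The map $\operatorname{col}(g_i[\theta_i,0])$ is $C^1$, so it is a bi-Lipschitz homeomorphism by Hadamard's theorem. By (4), Lemma 2.1 carries this property from $s=0$ to $s=1$ in finitely many steps. The derivative of $G_\theta^{-1}$ is bounded by $1/\mu$ a.e. This proves (a) and the last claim. ∎

## 3 The Control Framework

The controller has four parts: a chain of KKT maps, the estimation protocol, a local servo with an internal model, and a bank of filters.

### 3.1 The NE Model

**Definition 3.1.** A *local chain* for the radius $\rho$ consists of an invertible matrix $T=\operatorname{blkdiag}(T_i)$, a length $m$, and, for each $\theta$, bi-Lipschitz homeomorphisms $G^0=\mathrm{id},G^1,\dots,G^m$ of $\mathbb R^\nu$. Neither $T$ nor $m$ depends on $\theta$. With $\Gamma^k=G^k-G^{k-1}$, we require:

(C1) the block $G_i^k$ is a function of $(y,v_i)$ and depends on $\theta$ only through $\theta_i$;

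(C2) the map $\Gamma^k\circ(G^{k-1})^{-1}$ is $\frac12$-Lipschitz for $k=1,\dots,m$;

(C3) $G^m(\zeta^*)=Td$ whenever $G_\theta(\zeta^*)=d$ and $|d|\le\rho$.

**Proposition 3.1.** Let Assumption 2.2 and condition (c) of Lemma 2.2 hold. A local chain exists for every $\rho<\infty$. If the class is anchored, one exists for $\rho=\infty$. If all games are quadratic and there are no inequality rows, its maps can be taken linear.

*Proof.* We first treat $\rho<\infty$.

*Step 1: a nominal game.* Fix $\theta^\circ\in\Theta$. The map $g_i[\theta_i^\circ,0]$ is a $C^1$ function of $y$ plus a term $Y_iv_i$ with constant $Y_i$. Since $\mathcal K$ is nonsingular, $Y_i$ has full column rank. Choose an invertible $T_i$ with $T_iY_i=\operatorname{col}(0,I)$. Then

$$T_ig_i[\theta_i^\circ,0]=\operatorname{col}\big(\Phi_i(y),\ v_i+\Psi_i(y)\big),\qquad \Phi_i(y)\in\mathbb R^{p_i}.$$

By (c) and this triangular form, the Jacobian of $\Phi=\operatorname{col}(\Phi_i)$ has a bounded inverse. Thus $\Phi$ is a bi-Lipschitz diffeomorphism, and $\Phi(0)=0$. After changing the sign of the first row of $T_1$ if necessary, $H=D\Phi(0)$ has positive determinant.

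*Step 2: from the identity to the nominal game.* Let $\rho_0<\infty$ be given. We adapt the classical extension argument for diffeomorphisms (Palais, 1960).

Put $\phi=H^{-1}\Phi$, $\phi_t(y)=\phi(ty)/t$ for $0<t\le1$, and $\phi_0=\mathrm{id}$. These maps fix $0$. They and their inverses have a common Lipschitz constant $\ell$. The transition map $\psi=\phi_{t'}\circ\phi_t^{-1}$ satisfies

$$D\psi(x)-I=\big(D\phi(t'y)-D\phi(ty)\big)D\phi(ty)^{-1},\qquad y=\phi_t^{-1}(x).$$

Since $D\phi$ is uniformly continuous on bounded sets, a fine partition of $[0,1]$ makes every transition satisfy $\|D\psi-I\|\le\frac16$ on $|x|\le2\ell\rho_0$.

Multiply $\psi-\mathrm{id}$ by the radial cutoff that equals $1$ for $|x|\le\ell\rho_0$, equals $0$ for $|x|\ge2\ell\rho_0$, and is affine in $|x|$ in between. The product is $\frac12$-Lipschitz. Composing the modified transitions in order gives a sequence that satisfies (C2) and whose last map equals $\phi$ on $|y|\le\rho_0$.

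Next multiply on the left by finely spaced points of a path of invertible matrices from $I$ to $H$. We reach a map $\tilde\Phi$ equal to $\Phi$ on $|y|\le\rho_0$. Extend all these maps by the identity in $v$. Finally, add $\Psi(y)$ to the $v$-component in small equal increments, which again satisfy (C2).

The resulting sequence uses only $\theta^\circ$ and satisfies (C1). Its last map, denoted by $\tilde G^0$, equals $T\operatorname{col}(g_i[\theta_i^\circ,0])$ wherever $|y|\le\rho_0$.

*Step 3: from the nominal game to the actual game.* Set

$$\delta=\frac{\mu}{12\sqrt N\,\|T\|\,\|T^{-1}\|}.$$

Every $\theta_i$ can be reached from $\theta_i^\circ$ by steps of any prescribed small size inside $\Theta_i$, and the number of steps is bounded uniformly in $\theta_i$. For a bounded convex set, use a segment. For a compact connected set, the sets reachable in at most $j$ steps of size less than the prescribed one are open and increasing. They cover $\Theta_i$ by connectedness, so one of them covers it by compactness.

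After moving its type in this way, agent $i$ raises $s$ from $0$ to $1$ in small steps. By (4), and after repeating terms if needed, we obtain a common length $m'$ and maps

$$g_i^0=g_i[\theta_i^\circ,0],\ g_i^1,\ \dots,\ g_i^{m'}=g_i[\theta_i,1],\qquad \operatorname{Lip}(g_i^j-g_i^{j-1})\le\delta.$$

Put $\rho_j=2^{m'-j}\rho/\mu$ and apply Step 2 with this $\rho_0$. Let $\chi_j$ equal $1$ on $[0,\rho_j]$, equal $0$ on $[\rho_{j-1},\infty)$, and be affine in between. Define

$$\tilde G_i^k=\tilde G_i^0+T_i\sum_{j=1}^k\chi_j\big(|(y,v_i)|\big)\,(g_i^j-g_i^{j-1}). \tag{6}$$

Each summand is $3\delta$-Lipschitz, because $g_i^j-g_i^{j-1}$ vanishes at $0$. Property (C1) holds.

We verify (C2) by induction, using Lemma 2.1. Where $|y|>\rho_0$, the increment $\tilde G^k-\tilde G^{k-1}$ vanishes. Near almost every point with $|y|<\rho_0$, each agent has at most one cutoff strictly between $0$ and $1$. Hence $T_i^{-1}\tilde G_i^{k-1}$ equals some $g_i^{j(i)}$ plus at most one summand of (6).

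The indices $j(i)$ may differ between agents. Because $\Theta$ is a product, the Jacobian of $\operatorname{col}(g_i^{j(i)})$ still has the form (5). Thus

$$D\tilde G^{k-1}=T(\mathcal K+\mathcal E),\qquad \|\mathcal E\|\le3\delta\sqrt N\le\mu/2,$$

and consequently

$$\big\|(D\tilde G^k-D\tilde G^{k-1})(D\tilde G^{k-1})^{-1}\big\|\le\|T\|\cdot3\delta\sqrt N\cdot\frac2\mu\cdot\|T^{-1}\|=\frac12.$$

If $|d|\le\rho$, then $|\zeta^*|\le\rho/\mu=\rho_{m'}$. All cutoffs equal $1$ at $\zeta^*$, which gives (C3).

*Step 4: the case $\rho=\infty$.* Take $\theta^\circ$ to be the anchor and set $\chi_j\equiv1$. Step 3 applies unchanged once we have a chain from the identity to $\Phi$ itself.

If $F^\circ$ is linear, then $\Phi=H$ and the matrix path suffices. This also proves the linearity claim.

If $F^\circ$ is strongly monotone, replace it by $(1-\tau)y+\tau F^\circ(y)$ for $\tau\in[0,1]$. This leaves $Y_i$ and $T_i$ unchanged and gives maps $\Phi^\tau$ that are affine in $\tau$. Their Jacobians have uniformly bounded inverses, by strong monotonicity and the full row rank of the equality constraints. The map $\Phi^0$ is linear, and its determinant is positive by continuity. Use a matrix path to reach $\Phi^0$, followed by small steps in $\tau$ and Lemma 2.1. ∎

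### 3.2 The Communication Protocol

Agent $i$ keeps $\hat y^i=\operatorname{col}(\hat y^i_j)_j$ with $\hat y_i^i=y_i$. For a fixed $\gamma>0$, it runs the protocol used by Wang et al. (2026):

$$\dot{\hat y}^i_j=\gamma\sum_la_{il}(\hat y^l_j-\hat y^i_j),\qquad j\ne i. \tag{7}$$

### 3.3 The Internal Model

Each agent tracks a reference $r_i$ by means of

$$\dot\eta_i=\Sigma_i\eta_i+\hat\Sigma_i(y_i-r_i),\qquad u_i=K_i\xi_i,\qquad \xi_i=\operatorname{col}(x_i,\eta_i). \tag{8}$$

The pair $(\Sigma_i,\hat\Sigma_i)$ consists of $p_i$ copies of a controllable single-input pair whose characteristic polynomial is the minimal polynomial of $\operatorname{blkdiag}(E_i,0)$. The network analysis uses only the following property of the local loop.

**Definition 3.2.** A local loop is a *servo* if it is globally Lipschitz and there are a map $\bar\xi_i(r_i,w_i)$, Lipschitz in $r_i$ uniformly in $w_i$, a matrix $P_i\succ0$ and constants $\lambda_0,c_0>0$ with the following properties. For constant $r_i$, the function $\bar\xi_i(r_i,w_i(t))$ is a solution. For every $C^1$ reference, $W_i=|\xi_i-\bar\xi_i(r_i,w_i)|_{P_i}$ satisfies

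$$\dot W_i\le-\lambda_0W_i+c_0|\dot r_i|,\qquad |y_i-r_i|\le c_0W_i. \tag{9}$$

### 3.4 The Stabilizing Controller

From now on, $\zeta_i=\operatorname{col}(r_i,v_i)$ is a controller state, and its first part is the reference in (8). Given a local chain, agent $i$ runs

$$\dot\zeta_i=\varepsilon\Big(T_id_i-\zeta_i-\sum_{k=1}^mz_i^k\Big),\qquad \dot z_i^k=\varepsilon^{k+1}\big(\Gamma_i^k(\hat y^i,v_i)-z_i^k\big),\quad k=1,\dots,m. \tag{10}$$

By (C1), this is a local design. On the $k$-th time scale, the first $k$ filters have settled, and the network solves an equation for $G^k$.

**Proposition 3.2.** Let the graph be connected, let all local loops be servos, and let a local chain for $\rho$ be given. Let $L\ge1$ bound the Lipschitz constants of all $\Gamma^k$ and $(G^k)^{-1}$; by (C2), $L=2^m$ always works. There are $c_1,c_2>0$, depending only on $\gamma$, the graph and the servo constants, such that (7), (8) and (10) solve Problem 1 for $0<\varepsilon\le c_1L^{-4}$. The rate is $\lambda=c_2\varepsilon^{m+1}$.

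*Proof.* Property (P1) is immediate. Let $\zeta^*=G_\theta^{-1}(d)$, and let $y^*$ be its decision part. By (C3),

$$\zeta=\zeta^*,\qquad z^k=\Gamma^k(\zeta^*),\qquad \hat y^i=y^*,\qquad \xi_i=\bar\xi_i(y_i^*,w_i(t))$$

is a solution $\bar X$ with output $y^*$. We assign one error to each time scale.

*The physical layer.* Let $\tilde e$ stack the errors $\hat y_j^i-r_j$ for $i\ne j$. By (7), $\tilde e$ obeys a linear equation driven by $y-r$ and $\dot r$. Its matrix is $-\gamma$ times a block diagonal matrix of grounded Laplacians, which are positive definite. By (9), for a large enough weight $c'$, the quantity $a_{-1}=|\tilde e|+c'\sum_iW_i$ satisfies

$$\dot a_{-1}\le-\lambda_1a_{-1}+c|\dot r|,\qquad \sum_i|\hat y^i-r|\le c\,a_{-1}, \tag{11}$$

with some $\lambda_1\in(0,\frac12]$.

*The filters.* For $0\le k\le m$, put

$$\varphi^k=Td-\sum_{j>k}z^j,\qquad \zeta^k=(G^k)^{-1}(\varphi^k).$$

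Then $\zeta^m=\zeta^*$. Define $e^0=\zeta-\varphi^0$ and $e^k=\Gamma^k(\zeta^{k-1})-z^k$ for $k\ge1$. Put $a_k=|e^k|$ and $\sigma_k=\sum_{j=-1}^ka_j$, with $\sigma_{-2}=0$.

Since $\varphi^{k-1}=\varphi^k-z^k$, we have $G^k(\zeta^{k-1})=\varphi^k+e^k$. It follows that

$$|\zeta-\zeta^0|=a_0,\qquad |\zeta^{k-1}-\zeta^k|\le La_k. \tag{12}$$

By (10), (11) and (12),

$$\dot\zeta=-\varepsilon e^0,\qquad \dot z^k=\varepsilon^{k+1}(e^k+q^k),\qquad |q^k|\le cL^2\sigma_{k-1},$$

where $q^k=\operatorname{col}(\Gamma_i^k(\hat y^i,v_i))-\Gamma^k(\zeta^{k-1})$. In particular, $\dot e^0=-\varepsilon e^0+\sum_j\dot z^j$.

For $k\ge1$, property (C2) says that $\Gamma^k(\zeta^{k-1})$ is a $\frac12$-Lipschitz function of $\varphi^{k-1}$. Its time derivative therefore has norm at most $\frac12\sum_{j\ge k}|\dot z^j|$. Hence

$$\dot a_k\le-\tfrac12\varepsilon^{k+1}a_k+\tfrac32\varepsilon^{k+1}|q^k|+\tfrac12\sum_{j>k}|\dot z^j|.$$

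With $C=cL^2\ge1$, all these estimates take the common form

$$\dot a_k\le-\lambda_1\varepsilon^{k+1}a_k+C\varepsilon^{k+1}\sigma_{k-1}+C\sum_{j>k}\varepsilon^{j+1}\sigma_j,\qquad -1\le k\le m. \tag{13}$$

*A Lyapunov function.* Take $\beta=\lambda_1/(8C)$ and $\varepsilon\le\beta\lambda_1/(16C)$. Set

$$V=\sum_{k=-1}^m\beta^k\varepsilon^{-k-1}a_k,\qquad U=\sum_{k=-1}^m\beta^ka_k.$$

Summing geometric series gives

$$\sum_k\beta^k\sigma_k\le2U,\qquad \sum_k\beta^k\sigma_{k-1}\le2\beta U,\qquad \sum_{k<j}\beta^k\varepsilon^{j-k}\le\frac{2\varepsilon}{\beta}\beta^j.$$

Thus (13) yields

$$\dot V\le-\Big(\lambda_1-2C\beta-\frac{4C\varepsilon}{\beta}\Big)U\le-\frac{\lambda_1}2U\le-\frac{\lambda_1}2\varepsilon^{m+1}V.$$

Each $a_k$ is Lipschitz in $X$ and vanishes at $\bar X$. Conversely, (12) bounds $|\zeta-\zeta^*|$ and every $|\zeta^k-\zeta^*|$ by $L\sigma_m$. The definitions of $e^k$ and $a_{-1}$ then bound the remaining components of $X-\bar X$ by multiples of $\sigma_m$. So $V$ is equivalent to $|X-\bar X|$, uniformly in $t$, $\theta$ and $d$. This proves (P2). ∎

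## 4 Decentralized Data-Driven NE Seeking for Linear Dynamics

It remains to obtain servos from data. Agent $i$ excites its plant and internal model with $r_i=0$. At times $t_l$ it records $u_i$, $\xi_i$ and a noisy value of $\dot\xi_i$, as the columns of $U_i$, $\Xi_i^-$ and $\Xi_i^+$. Writing $\hat A_i,\hat B_i,\hat D_i$ for the matrices of the augmented plant,

$$\Xi_i^+=\hat A_i\Xi_i^-+\hat B_iU_i+\hat D_i\mathcal W_i+\Omega_i,$$

where $\mathcal W_i$ contains the unknown disturbance samples.

**Assumption 4.1.** The noise satisfies $\Omega_i\Omega_i^\top\preceq\Delta_i\Delta_i^\top$ for a known $\Delta_i$.

Let $\mathcal M_i$ have columns $\operatorname{vec}(e^{E_it_l})$. The rows of $\mathcal W_i$ lie in the row space of $\mathcal M_i$. Following De Persis and Tesi (2020), Hu et al. (2025a) and Wang et al. (2026), agent $i$ seeks $S_i$, $P_i\succ0$ and $\alpha_i>0$ with

$$P_i=\Xi_i^-S_i,\qquad \mathcal M_iS_i=0,\qquad \begin{bmatrix}\Xi_i^+S_i+(\Xi_i^+S_i)^\top+\alpha_i\Delta_i\Delta_i^\top&S_i^\top\\ S_i&-\alpha_iI\end{bmatrix}\prec0. \tag{14}$$

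This SDP involves neither the game nor the graph.

**Theorem 4.1.** Consider the agents (1) under Assumptions 2.1, 2.2 and 4.1. Suppose that (14) is feasible for every $i$, and set $K_i=U_iS_iP_i^{-1}$.

(i) If $\Theta$ is well posed, then for every $\rho<\infty$ the controller (7), (8), (10), with a suitable chain and small $\varepsilon$, solves Problem 1. If $\Theta$ is also anchored, the same holds for $\rho=\infty$.

(ii) If any controller satisfies (P1) and (P2) with $\rho=\infty$, even a centralized one that knows $\theta$, then $\Theta$ is well posed.

In particular, for an anchored class, Problem 1 with $\rho=\infty$ is solvable if and only if the class is well posed.

*Proof.* (i) Drop the index $i$. The equalities in (14) give $A_{\rm cl}P=(\Xi^+-\Omega)S$ for $A_{\rm cl}=\hat A+\hat BK$. Young's inequality gives

$$-\Omega S-S^\top\Omega^\top\preceq\alpha\Delta\Delta^\top+\alpha^{-1}S^\top S.$$

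A Schur complement in (14) then yields $A_{\rm cl}P+PA_{\rm cl}^\top\preceq-2\lambda_0P$ for some $\lambda_0>0$.

The loop is $\dot\xi=A_{\rm cl}\xi+\hat Dw+B_rr$ and $y=\hat C\xi$, with $B_r=\operatorname{col}(0,-\hat\Sigma)$. It is stable and contains a $p_i$-copy internal model. By the internal model lemma (Huang, 2004, Lemma 1.27), the solutions of

$$X_wE=A_{\rm cl}X_w+\hat D,\qquad 0=A_{\rm cl}X_r+B_r$$

satisfy $\hat CX_w=0$ and $\hat CX_r=I$. Put $\bar\xi=X_ww+X_rr$. Then

$$\tfrac{d}{dt}(\xi-\bar\xi)=A_{\rm cl}(\xi-\bar\xi)-X_r\dot r,\qquad y-r=\hat C(\xi-\bar\xi),$$

which gives (9). Now apply Lemma 2.2 and Propositions 3.1 and 3.2.

(ii) Set $w=0$, and let $\bar X(d)$ be the equilibrium in (P2). Choose $t_1$ with $Me^{-\lambda t_1}\le\frac12$. Start the system with offset $d$ at $\bar X(d')$. By (P1) and Grönwall's inequality, its state at time $t_1$ lies within $c|d-d'|$ of $\bar X(d')$. By (P2), it lies within $\frac12|\bar X(d')-\bar X(d)|$ of $\bar X(d)$. Hence $|\bar X(d)-\bar X(d')|\le2c|d-d'|$. The equilibrium output is thus a uniformly Lipschitz selection of NEs, and Lemma 2.2 applies. ∎

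**Corollary 4.1.** In Theorem 4.1, let all games be quadratic and all $\Theta_i$ compact and connected. Then Problem 1 with $\rho=\infty$ is solvable if and only if (2) has exactly one NE for every $\theta$ and $d$. If there are only equality rows, this means that

$$\det\begin{bmatrix}DF&R^\top\\R&0\end{bmatrix}\ne0\qquad\text{for every }\theta\in\Theta,$$

and the controller can be taken linear.

*Proof.* Necessity follows from Theorem 4.1(ii). Conversely, uniqueness and the full row rank of $R$ make $G_\theta$ a continuous piecewise affine bijection. It is a homeomorphism by invariance of domain, so its pieces have nonzero determinants of one sign. As in Lemma 2.2, $\mathcal K$ is then nonsingular on all of $\mathcal L$. Compactness gives condition (c), and Theorem 4.1(i) applies. With only equality rows, $G_\theta$ is the displayed matrix. ∎

The determinant condition is Assumption 2.3 of Wang et al. (2026), imposed on each game in the class.

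**Remark 4.1.** Suppose that the augmented plant is stabilizable and that the rows of $\operatorname{col}(U_i,\Xi_i^-)$ are independent modulo the row space of $\mathcal M_i$. Then (14) is feasible for noise-free data, and by strictness also for a small enough noise bound. The servo constants can be bounded from the solution of (14) and from $C_i$, which the recorded states and outputs determine. A common $\varepsilon$ can therefore be fixed by one offline minimum over the agents, which involves no types or offsets.

**Remark 4.2.** The conditions of Theorem 4.1 in Wang et al. (2026) are infeasible for $N\ge3$. In their notation, the conditions imply

$$A_{{\rm cl},i}P_i+P_iA_{{\rm cl},i}^\top\preceq-(\tau_i/\alpha_i)P_i\qquad\text{and}\qquad\tau_i>2\alpha_i\gamma_i.$$

So every eigenvalue of $A_{{\rm cl},i}$ has real part below $-\gamma_i$. The estimator contributes the eigenvalue $-\delta|\mathcal N_i|$. For $N\ge3$, each neighbor $j$ has $\|A_{{\rm cl},ij}\|\ge\delta\|\mathbf H_{y_i}\mathbf H_{y_j}^\top\|=\delta$. Hence $\gamma_i\ge\delta|\mathcal N_i|$, a contradiction.

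**Example 4.1.** Take two unconstrained agents with $F_1=y_1-Q_1y_2$ and $F_2=y_2-Q_2y_1$. Let each $Q_i$ be any square matrix of a fixed size with positive determinant and singular values in $[2,3]$. These sets are compact and connected. The matrix $I-Q_1Q_2$ is invertible, since all singular values of $Q_1Q_2$ are at least $4$. Corollary 4.1 therefore applies. The class contains $Q_1=Q_2=2I$, for which $DF$ has the eigenvalue $-1$ and gradient play is unstable for all positive step sizes. For that game, the product of the hypomonotonicity and inverse Lipschitz constants is at least one.

## 5 Decentralized Data-Driven NE Seeking for Nonlinear Dynamics

Now consider

$$\dot x_i=\mathcal A_i\mathcal Z_i(x_i)+B_iu_i+D_iw_i,\qquad y_i=\mathcal C_i\mathcal Z_i(x_i),\qquad \mathcal Z_i(x_i)=\operatorname{col}(x_i,\psi_i(x_i)), \tag{15}$$

with unknown matrices, known $\psi_i$ and constant $w_i$. Replace (8) by

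$$\dot\eta_i=y_i-r_i,\qquad u_i=K_i\operatorname{col}(\xi_i,\psi_i(x_i)). \tag{16}$$

The operating point is not known in advance. We therefore use an incremental version of the quadratic constraint of Wang et al. (2026), in the spirit of Hu et al. (2025b). The index $i$ is omitted below.

**Assumption 5.1.** There are known matrices $\mathcal Q\succeq0$, $\mathcal X$ and $\mathcal R\prec0$ such that, for all $\xi,\xi'$, the differences $\tilde\xi=\xi-\xi'$ and $\tilde\psi=\psi(x)-\psi(x')$ satisfy

$$\tilde\xi^\top\mathcal Q\tilde\xi+2\tilde\xi^\top\mathcal X\tilde\psi+\tilde\psi^\top\mathcal R\tilde\psi\ge0.$$

Since $\mathcal R\prec0$, this makes $\psi$ globally Lipschitz. Record $\operatorname{col}(\xi,\psi(x))$ and noisy values of $\dot\xi$ in $Z^-$ and $Z^+$, with noise $\Omega$ as in Assumption 4.1. For a fixed $\lambda_0>0$, seek $S,S'$, $P\succ0$ and $\alpha>0$ with

$$Z^-[S\ \ S']=\operatorname{blkdiag}(P,I),\qquad \mathbf 1^\top[S\ \ S']=0,$$

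$$\begin{bmatrix}Z^+S+(Z^+S)^\top+\alpha\Delta\Delta^\top+2\lambda_0P&Z^+S'+P\mathcal X&P\mathcal Q^{1/2}&S^\top\\ \star&\mathcal R&0&S'^\top\\ \star&\star&-I&0\\ \star&\star&\star&-\alpha I\end{bmatrix}\preceq0, \tag{17}$$

where $\star$ denotes the symmetric entries.

**Theorem 5.1.** Consider the agents (15) on a connected undirected graph, under Assumptions 2.2, 4.1 and 5.1. Suppose that (17) and its equalities are feasible for every agent, and use (16) with $K=U[SP^{-1}\ \ S']$. Then all conclusions of Theorem 4.1 hold, and under the controller of part (i) all closed-loop signals are bounded.

*Proof.* By the equalities, the local vector field is

$$f(\xi,r)=(Z^+-\Omega)\big(SP^{-1}\xi+S'\psi(x)\big)+\hat Dw+B_rr.$$

Put $a=P^{-1}\tilde\xi$ and $b=Sa+S'\tilde\psi$. Take the Schur complement of the last two blocks in (17), and evaluate it at $\operatorname{col}(a,\tilde\psi)$. Assumption 5.1 gives

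$$2a^\top Z^+b+\alpha|\Delta^\top a|^2+\alpha^{-1}|b|^2\le-2\lambda_0|\tilde\xi|_P^2.$$

By Young's inequality, the left side is at least $2a^\top(Z^+-\Omega)b$. Thus $-f(\cdot,r)$ is $\lambda_0$-strongly monotone in the inner product of $|\cdot|_P$. Being Lipschitz, it has a unique zero $\bar\xi(r,w)$, and

$$|\bar\xi(r,w)-\bar\xi(r',w)|_P\le\lambda_0^{-1}|B_r(r-r')|_P.$$

The integrator forces $y=r$ at this zero. Strong monotonicity and the Lipschitz continuity of the output map give (9).

The rest of the proof of Theorem 4.1 applies unchanged. The solution $\bar X$ is constant, so all signals are bounded. ∎

## 6 Limits of Local Design

This section considers unconstrained quadratic games, $F(y)=Q_\theta y$, without disturbances. We even let every agent read all outputs. Together with its controller, agent $i$ is a system

$$\dot X_i=f_i(X_i,y_{-i},d_i),\qquad y_i=\mathsf c_i(X_i), \tag{18}$$

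where $f_i$ and $\mathsf c_i$ are $C^1$ and depend on the game only through $\theta_i$. We call this a *smooth design*.

Any $C^1$ solution of Problem 1 can be put in this form. Give each agent a private copy of the whole protocol (7), driven by the true outputs. The copies synchronize exponentially, so (P2) persists. For $N=2$, no copies are needed.

**Lemma 6.1.** Let a smooth design satisfy (P2) for some $\rho>0$. Then every $Q_\theta$ is nonsingular. The linearization of agent $i$ at the equilibrium for $d=0$,

$$\dot X_i=\mathsf A_iX_i+\mathsf B_iy_{-i}+\mathsf E_id_i,\qquad y_i=\mathsf C_iX_i, \tag{19}$$

depends only on $\theta_i$. The linearized closed-loop matrix $\mathsf A_\theta$ satisfies $\|e^{\mathsf A_\theta t}\|\le Me^{-\lambda t}$, and the steady-state gain from $d$ to $y$ is $Q_\theta^{-1}$.

*Proof.* An NE exists for all small $d$, so $Q_\theta$ is nonsingular. For $d=0$, the NE is therefore $y=0$ in every game.

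Let $\theta$ and $\theta'$ have the same $i$-th type. Combine the equilibrium state of agent $i$ for $\theta$ with those of the other agents for $\theta'$. All outputs are zero, so the result is an equilibrium for $\theta'$. By (P2) that equilibrium is unique. Hence the equilibrium state of agent $i$, and its linearization, depend only on $\theta_i$.

Differentiating the flow at the equilibrium gives the exponential bound. The implicit function theorem gives the gain. ∎

### 6.1 Type Sets That Are Not Connected

**Theorem 6.1.** Let the decisions be scalar, and let the $\Theta_i$ be arbitrary compact sets of types of unconstrained quadratic games. Let the agents (1) satisfy Assumptions 2.1 and 4.1, with (14) feasible. For any $\rho\in(0,\infty]$, Problem 1 has a $C^1$ solution if and only if there are functions $o_i:\Theta_i\to\{-1,1\}$ with

$$o_1(\theta_1)\cdots o_N(\theta_N)\det Q_\theta>0\qquad\text{for all }\theta\in\Theta. \tag{20}$$

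*Proof.* For necessity, pad $\mathsf B_i$ with a zero column so that it acts on $y$. With $\mathbf e_i$ the $i$-th unit vector, define the row

$$\ell_i=\det(-\mathsf A_i)\,\mathbf e_i^\top-\mathsf C_i\operatorname{adj}(-\mathsf A_i)\mathsf B_i.$$

Then $\det(-\mathsf A_\theta)=\det\operatorname{col}(\ell_i)$. This follows from the determinant lemma when all $\mathsf A_i$ are invertible, and by continuity otherwise.

Multiply the steady-state equation of (19) by $\mathsf C_i\operatorname{adj}(-\mathsf A_i)$. This gives $\ell_iy=k_id_i$, where $k_i=\mathsf C_i\operatorname{adj}(-\mathsf A_i)\mathsf E_i$ depends only on $\theta_i$. Since $d=Q_\theta y$ and $y$ is arbitrary, $\ell_i$ is $k_i$ times the $i$-th row of $Q_\theta$. Stability now gives

$$0<\det(-\mathsf A_\theta)=k_1\cdots k_N\det Q_\theta,$$

which is (20).

For sufficiency, let agent $i$ multiply $F_i$ and $d_i$ by $o_i(\theta_i)$. The equilibrium equations are unchanged. Take the convex hulls of the resulting sets of rows. By multilinearity, the determinant on their product is at least $\min_\Theta|\det Q_\theta|>0$. So condition (c) of Lemma 2.2 holds for a product of bounded convex sets. The proofs of Propositions 3.1 and 3.2 do not use convexity of the costs, and they give a linear solution. ∎

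For example, take $F_1=y_1-ay_2$ and $F_2=y_2-a'y_1$ with $a,a'\in\{0,2\}$. The four determinants are $1,1,1,-3$, so every game has a unique NE. But each sign occurs twice in the product of the four inequalities (20), which would force $-3>0$. No smooth design works, so connectedness cannot be dropped.

The same four games obstruct the class of pairs $(a,a')$ in

$$([0,2]\times\{0\})\cup(\{0\}\times[0,2])\cup\{(2,2)\}.$$

Its games have unique NEs and both of its projections are intervals. So independence cannot be dropped either.

### 6.2 Memory and Convergence Rate

The controller (10) can have many states and a very slow rate. The next result shows that this is unavoidable in general for designs continuous in the type.

Identify $\mathbb R^2$ with $\mathbb C$, and fix an integer $\kappa\ge1$. Two agents have the private costs

$$J_1=\tfrac12|y_1-\omega_ty_2|^2,\qquad J_2=\tfrac12|y_2+y_1/\omega_{t'}|^2,\qquad \omega_t=(1+t)e^{2\pi\mathrm i\kappa t}, \tag{21}$$

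with independent $t,t'\in[0,1]$. Their best-response planes are $y_1=\omega_ty_2$ and $y_1=-\omega_{t'}y_2$. The slopes trace two interlocked spirals.

We have $|\omega_t+\omega_{t'}|\ge|t-t'|$ always, and $|\omega_t+\omega_{t'}|\ge1$ when $|t-t'|\le1/(4\kappa)$. So the complex determinant $1+\omega_t/\omega_{t'}$ has modulus at least $1/(8\kappa)$. Also $\|Q_\theta\|\le3$, and hence $\|Q_\theta^{-1}\|\le24\kappa$. The class satisfies Assumption 2.2 and is well posed.

**Theorem 6.2.** Let a smooth design satisfy (P2) on the class (21) for some $\rho>0$. Suppose that its total state dimension $n$ is independent of the types, and that $\mathsf A_i,\mathsf B_i,\mathsf C_i$ are continuous in the type of agent $i$. Then $n\ge\kappa$.

If in addition these matrices have norm at most $1$, then, with $b=1+2M/\lambda$,

$$2\kappa\le\big\lceil\log_2(42/\lambda)\big\rceil\,\log_3(6b^4). \tag{22}$$

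In particular, $M/\lambda\ge c\,e^{c'\sqrt\kappa}$ for absolute constants $c,c'>0$.

*Proof.* *Step 1: two families of planes.* For real $s\ge0$, define subspaces of $\mathbb R^4$ by

$$\mathcal U_t(s)=\{(\mathsf C_1X_1,\,y_2):(sI-\mathsf A_1)X_1=\mathsf B_1y_2\},$$

$$\mathcal V_{t'}(s)=\{(y_1,\,\mathsf C_2X_2):(sI-\mathsf A_2)X_2=\mathsf B_2y_1\}.$$

Writing a vector $(z_1,z_2)$ as a sum of elements of these two spaces amounts to solving

$$(sI-\mathsf A_\theta)\operatorname{col}(-X_1,X_2)=\operatorname{col}(-\mathsf B_1z_2,\ \mathsf B_2z_1).$$

As $\mathsf A_\theta$ is Hurwitz, the solution is unique. So the spaces are complementary for all $t,t'$, and the projection onto $\mathcal V_{t'}(s)$ along $\mathcal U_t(s)$ is

$$\mathcal P_{tt'}(s)=\begin{bmatrix}I&0\\0&0\end{bmatrix}+\begin{bmatrix}\mathsf C_1&0\\0&\mathsf C_2\end{bmatrix}(sI-\mathsf A_\theta)^{-1}\begin{bmatrix}0&-\mathsf B_1\\ \mathsf B_2&0\end{bmatrix}. \tag{23}$$

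This is continuous on $[0,1]^2\times[0,\infty]$, so both spaces are planes. At $s=\infty$, define them as the kernel and range of (23).

The steady states with $d_1=0$ lie in $\mathcal U_t(0)$ and fill the best-response plane of agent 1. The same holds for agent 2. Therefore

$$\mathcal U_t(0)=\{y_1=\omega_ty_2\},\qquad \mathcal V_{t'}(0)=\{y_1=-\omega_{t'}y_2\}.$$

*Step 2: a winding number.* Let $\mathcal H(t,s)$ be the restriction of $\mathcal P_{00}(s)\mathcal P_{tt}(s)$ to $\mathcal V_0(s)$. It is invertible, and its inverse is the restriction of $\mathcal P_{t0}(s)\mathcal P_{0t}(s)$. It equals the identity when $t=0$ or $s=\infty$, so $\det\mathcal H>0$ throughout.

Choose a basis of $\mathcal V_0(s)$ that is continuous on $[0,\infty]$ and corresponds to $y_2=1,\mathrm i$ at $s=0$. In this basis, put

$$\mathfrak h=\tfrac12\big(\mathcal H_{11}+\mathcal H_{22}+\mathrm i(\mathcal H_{21}-\mathcal H_{12})\big).$$

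Then $|\mathfrak h|^2\ge\det\mathcal H>0$. So $\mathfrak h$ has a continuous argument on the square $[0,1]\times[0,\infty]$ that vanishes on the edges $t=0$ and $s=\infty$.

At $s=0$, the projection $\mathcal P_{tt}$ multiplies the $y_2$-coordinate of a point of $\mathcal V_0$ by $(1+\omega_t)/(2\omega_t)$. The projection $\mathcal P_{00}$ then multiplies it by $(1+\omega_t)/2$. Thus

$$\mathfrak h(t,0)=\tfrac14\,\omega_t\,(1+1/\omega_t)^2.$$

The factor $1+1/\omega_t$ stays in the open right half-plane and is real at $t=0$ and $t=1$. Hence $\arg\mathfrak h(1,0)=2\pi\kappa$.

Now follow the edge $t=1$ from $s=\infty$ to $s=0$. There are points $\infty=s_0>s_1>\dots>s_{2\kappa}\ge0$ with $\arg\mathfrak h(1,s_k)=k\pi$. The rational function

$$f(s)=\operatorname{tr}\big(\mathcal P_{00}(s)\mathcal P_{11}(s)\big)$$

equals $\operatorname{tr}\mathcal H(1,s)=2\operatorname{Re}\mathfrak h(1,s)$ for $s\ge0$. Therefore

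$$(-1)^kf(s_k)\ge2\sqrt{\det\mathcal H(1,s_k)}>0. \tag{24}$$

So $f$ has at least $2\kappa$ zeros. By (23), it has degree at most $2n$, and $f(\infty)=2$. This proves $n\ge\kappa$.

*Step 3: counting zeros.* Assume the norm bounds. Then $\|\mathsf A_\theta\|\le2$ and $\lambda\le2$. On $\operatorname{Re}s\ge-\lambda/2$, Lemma 6.1 and (23) give $\|\mathcal P_{tt'}(s)\|\le b$. So $f$ is holomorphic there, with $|f|\le4b^2$. The formula for $\mathcal H^{-1}$ gives $\det\mathcal H\ge b^{-4}$, and (24) gives $|f(s_k)|\ge2b^{-2}$.

For real $s\ge20$, the second term of (23) has norm at most $1/18$, so $f(s)>0$. Hence $s_1,\dots,s_{2\kappa}$ lie in $[0,20]$. In the variable $z=s+\lambda/2$, they are covered by $\lceil\log_2(42/\lambda)\rceil$ intervals of the form $[a,2a]$.

Suppose that one such interval contains $j\ge1$ of the points, and let $z_0$ be one of them. By (24), the interval contains $j-1$ zeros $z_1,\dots,z_{j-1}$ of $f$. Divide $f$ by the corresponding half-plane Blaschke factors and apply the maximum principle. This gives

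$$2b^{-2}\le4b^2\prod_{l=1}^{j-1}\frac{|z_0-z_l|}{z_0+z_l}\le4b^2\,3^{-(j-1)}.$$

Thus $j\le\log_3(6b^4)$, and summing over the intervals proves (22). Finally, $2/\lambda\le b\le4M/\lambda$, which gives the last claim. ∎

**Remark 6.1.** For single-integrator agents, our construction meets the hypotheses of Theorem 6.2 after a constant rescaling of time. Each agent moves its parameter from $0$ to its true value in $m'=O(\kappa^2)$ equal steps, which is continuous in the type. Then $L=O(\kappa)$. The proof of Proposition 3.2 gives $n=O(\kappa^2)$ and $M/\lambda\le e^{O(\kappa^2\log\kappa)}$. On these classes, the least memory and the logarithm of the least overshoot-to-rate ratio of a continuous design are therefore bounded above and below by powers of $\kappa$.

## 7 Conclusions

When private costs vary independently over compact connected or bounded convex sets, and each agent's local SDP is feasible, well-posedness of the NE is enough for local design on every bounded range of offsets. For anchored classes, it is the exact condition on the whole range. For compact connected quadratic classes, it reduces to uniqueness. The memory and the overshoot-to-rate ratio can be large, and Theorem 6.2 shows that no smooth design continuous in the costs avoids this in general.

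We do not claim that the local SDPs are necessary, or that constraints hold during transients. The lower bound covers neither convex type sets nor designs that are discontinuous in the type. Optimal rates in those two cases, and an analogue of Theorem 6.1 for vector decisions, are not settled here.
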